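# Tight High-Probability Complexity of Two-Point Zeroth-Order Optimization with Finitely Many Search Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the number of available search directions affects the cost of confidence in same-sample two-point zeroth-order optimization. Suppose that finite differences may be taken only along $d+k$ fixed directions in $\mathbb R^d$, chosen as well as possible, with $1\le k\le d$. For smooth, $\mu$-strongly convex objectives with gradient noise of variance $\sigma^2$, the number of queries needed to reach a small accuracy $\varepsilon$ with probability $1-\delta$ is
$$
\Theta\left(\frac{\sigma^2}{\mu\varepsilon}\left[d+\min\Big\{d,\ \frac dk\log\frac{ed}{k}\Big\}\log\frac1\delta\right]\right).
$$
Thus $d+\log d$ directions force the product $d\log(1/\delta)$, whereas $2d$ directions attain the sum $d+\log(1/\delta)$. The lower bound covers every adaptive method. It persists under sub-Gaussian noise when the directions are drawn from a fixed law. The upper bound is attained by clipped zeroth-order SGD with a cap on the accumulated coefficient of each direction. Some nonlinearity is necessary: the usual recursion, with any predetermined stepsizes, momentum or averaging, needs $\Omega(d^2)$ directions to attain the sum.

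## 1 Introduction

We study the problem
$$
\min_{x\in\mathbb R^d} f(x)=\mathbb E_\xi[f(x;\xi)]
$$
when each sample $\xi$ provides one symmetric finite difference along one direction. Ye (2026a) proved a high-probability guarantee for zeroth-order SGD with a fresh Gaussian direction at every step. In discussing other direction laws, that paper observes that coordinate directions give the same mean contraction as Gaussian ones, while their fluctuations depend on the coherence of the gradient.

Coordinates provide $d$ directions, Rademacher vectors provide exponentially many, and Gaussians provide a continuum. Their worst-case expected rates have the same order. This suggests a question that an analysis in expectation cannot see: *how many directions does a high-confidence guarantee require?*

The first obstacle is that noise can concentrate on one direction. With coordinates, that direction receives only a $1/d$ fraction of the queries, so every unit of $\log(1/\delta)$ costs a factor $d$. Extra directions could act as parity checks, but ordinary SGD uses them poorly. We exploit them by writing the displacement from the starting point as a combination of the directions and keeping every coefficient small.

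The second obstacle concerns lower bounds. A method can look for noisy directions and query them more often. A hard instance must therefore hide both the location of the minimizer and the shape of the noise, for an arbitrary and possibly ill-conditioned set of directions.

**Contributions.** There are three.

1. We give a capped form of zeroth-order SGD that attains the rate in the abstract. It samples its directions uniformly, needs only bounded variance, and allows every confidence level.
2. We prove a matching lower bound for every set of $d+k$ directions and every adaptive method.
3. We show that a method that is linear in its finite differences and uses $N$ directions pays order $d^2/N$ per unit of $\log(1/\delta)$, at least. With $2d$ directions, capping therefore saves a factor of order $d$ at high confidence.

Section 2 describes the model and the algorithm, and Section 3 states the results. Sections 4 and 5 prove the upper and lower bounds. The appendices contain the cited tools and the proofs of the lemmas.

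### 1.1 Related Work

**High-probability zeroth-order methods.** Duchi et al. (2015) showed that two-point feedback costs a factor $d$ in expectation. Ye (2026a) and Ye (2026b) give strongly convex high-probability bounds in which $d$ multiplies $\log(1/\delta)$. Without noise, Ye (2026c) obtains an additive confidence term. Heavy-tailed noise is treated by Kornilov et al. (2023) and El Bakkali et al. (2026); the latter clip the scalar finite difference, as we do. These high-probability results use continuous direction laws. Our use of clipping and restarts follows Nazin et al. (2019) and Hazan and Kale (2014).

**Restricted directions.** Kozak et al. (2021) compare coordinate and Haar directions for noiseless problems. Qin et al. (2024) use a finite pool of directions and store one accumulated coefficient for each, which is also our parametrization. Their pool is much smaller than $d$ and serves to reduce communication. We know of no earlier trade-off between the number of directions and the confidence level.

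**Kashin representations and Gelfand widths.** Representations with uniformly small coefficients go back to Kashin (1977); see Lyubarskii and Vershynin (2010). The closest use in optimization is by Feldman et al. (2017), who estimate a Euclidean mean from $2d$ statistical queries. Up to constants, our confidence coefficient is $d$ times the squared Gelfand width of the $\ell_1$ ball, computed by Garnaev and Gluskin (1984). Our lower bound adapts the sparse-packing argument of Foucart et al. (2010). It also uses a rescaling in the spirit of Forster (2002) and rare outliers as in Devroye et al. (2016).

| Reference | Directions | Noise | Queries, in units of $\sigma^2/(\mu\varepsilon)$ |
|---|---|---|---|
| Ye (2026a) | Gaussian | Sub-Gaussian | $O(\kappa d\ell)$ times logarithms, if $\ell\lesssim\kappa d$ |
| Ye (2026b) | Continuous | Gradients bounded by $\sigma$ | $O(d(\log T+\ell))$ |
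| **This paper** | $d$ | Bounded variance | $\Theta(d\ell)$ |
| **This paper** | $d+k$ | Bounded variance | $\Theta(d+\min\{d,\frac dk\log\frac{ed}k\}\,\ell)$ |
| **This paper** | $2d$ | Bounded variance | $\Theta(d+\ell)$ |

*Table 1: Leading noise terms, with $\ell=\log(1/\delta)$ and condition number $\kappa$. The first row concerns a last iterate and the second is derived from a regret bound. Our method returns an average.*

## 2 Preliminaries and Assumptions

### 2.1 Preliminaries

The letters $c,C$ denote positive universal constants that may change from line to line. We write $\|v\|_M^2=v^\top Mv$ and $\operatorname{clip}_\tau(y)=\max\{-\tau,\min\{y,\tau\}\}$, and $e_i$ is the $i$-th basis vector.

A query $(x,\alpha,u)$ draws a fresh sample $\xi$ and returns only
$$
Y=\frac{f(x+\alpha u;\xi)-f(x-\alpha u;\xi)}{2\alpha}.
$$
An **$N$-direction method** has a deterministic list $u_1,\dots,u_N$, called its dictionary. It makes $T$ queries $(x_t,\alpha_t,u_{i_t})$ and returns a point $\hat x$. All its other choices may depend on earlier replies and on internal randomness. We distinguish two subclasses.

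- The method is **oblivious** if the sequence $(i_t)$ depends only on its internal randomness. Examples are i.i.d., cyclic and reshuffled directions.
- It is **linear** if it is oblivious and, when started at $0$, its query points and output are linear combinations of earlier replies, with vector coefficients that depend only on its internal randomness.

The recursion of Ye (2026a), run with any direction law on $N$ points, is linear. It remains linear with momentum, averaging or fixed preconditioning.

Our algorithm uses a special dictionary. Let $U\in\mathbb R^{n\times d}$ have rows $u_i^\top$, let $A$ be a matrix with $n$ columns, and put $M=I+A^\top A$. We call $(U,A)$ a **$(\rho,\omega)$-frame** if $U^\top U=I$, $AU=0$, the columns of $A$ have norm at most one, and every $x\in\mathbb R^d$ can be written as
$$
x=U^\top w,\qquad \|w\|_{M^{-1}}\le\rho\|x\|,\qquad \|w\|_\infty\le\omega\|x\|. \tag{2.1}
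$$
Note that $\|u_i\|\le1$. Define
$$
\Gamma(\delta)=n\big(\rho^2+6\omega^2\log(1/\delta)\big).
$$

> **Algorithm 1: Capped Two-Point Zeroth-Order SGD**
>
> **Input:** a point $\bar x_0$, a $(\rho,\omega)$-frame, $\varepsilon$, $\delta$, and the parameters $L,\mu,\sigma,\Delta$ of Section 2.2.
>
> Set $J=\lceil\log_2(\Delta/\varepsilon)\rceil$. For $j=1,\dots,J$:
>
> 1. Set $\varepsilon_j=2^{J-j}\varepsilon$, $\ \delta_j=\delta/(2(J-j+1)^2)$, $\ R=\sqrt{4\varepsilon_j/\mu}$, $\ \tau=\omega R$, and
> $$\beta=\min\Big\{\frac1{36L},\frac{\varepsilon_j}{54\sigma^2}\Big\},\qquad \alpha=\min\Big\{\tau,\frac{\varepsilon_j}{9nL\tau}\Big\},\qquad T_j=\Big\lceil\frac{12\Gamma(\delta_j)}{\mu\beta}\Big\rceil.$$
> 2. Set $w_0=0$. For $t=0,\dots,T_j-1$, put $x_t=\bar x_{j-1}+U^\top w_t$, draw $i_t$ uniformly from $\{1,\dots,n\}$, query $(x_t,\alpha,u_{i_t})$ to get $Y_t$, and update
> $$h_t=\operatorname{clip}_\tau(\beta Y_t),\qquad w_{t+1}=\operatorname*{argmin}_{\|w\|_\infty\le\tau}\|w-(w_t-h_tMe_{i_t})\|_{M^{-1}}.$$
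> 3. Set $\bar x_j=T_j^{-1}\sum_{t<T_j}x_t$.
>
> **Output:** $\bar x_J$.

Since $U^\top M=U^\top$, the update is the usual step $x_{t+1}=x_t-\beta Y_tu_{i_t}$ whenever the clip and the cap are inactive. In general the projection is a convex quadratic program. When $A=0$ it clips a single coefficient, and a step takes $O(d)$ operations.

### 2.2 Assumptions

**Assumption 1.** The function $f$ is $L$-smooth and $\mu$-strongly convex, with minimizer $x^*$ and minimum $f^*$. The starting point satisfies $f(\bar x_0)-f^*\le\Delta$. We put $\kappa=L/\mu$.

**Assumption 2.** The map $(x,\xi)\mapsto\nabla f(x;\xi)$ is measurable, is $L$-Lipschitz in $x$, and has mean $\nabla f(x)$.

**Assumption 3 (Bounded variance).** For all $x$, $\ \mathbb E\|\nabla f(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.

Some of our lower bounds hold even under the stronger noise condition of Ye (2026a).

**Assumption 4 (Sub-Gaussian noise).** For all $x$ and $0<\lambda<\sigma^{-2}$,
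$$
\mathbb E\exp\big(\lambda\|\nabla f(x;\xi)-\nabla f(x)\|^2\big)\le e^{\lambda\sigma^2}.
$$

Assumption 4 implies Assumption 3 by Jensen's inequality. Writing $Y=\frac12\int_{-1}^1u^\top\nabla f(x+s\alpha u;\xi)\,ds$, Assumption 2 gives
$$
|Y-u^\top\nabla f(x;\xi)|\le L\alpha\|u\|^2/2. \tag{2.2}
$$
Assumptions 1 and 2 are in force throughout. A method is **$(\varepsilon,\delta)$-correct** under a noise assumption if $\mathbb P(f(\hat x)-f^*>\varepsilon)\le\delta$ on every instance satisfying it.

## 3 Main Results

For $N=d+k\ge d$, define
$$
\Psi=\Psi_{d,N}=
\begin{cases}
d,&k=0,\\
\min\{d,\ \frac dk\log\frac{ed}k\},&1\le k\le d,\\
1,&k\ge d.
\end{cases}
$$

**Theorem 1 (Upper bound).** For every $N\ge d$ there is a frame with at most $N$ directions for which the following holds. For all $0<\varepsilon<\Delta$ and $0<\delta\le1/2$, Algorithm 1 is $(\varepsilon,\delta)$-correct under Assumption 3 and makes at most
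$$
C\,\frac{\sigma^2}{\mu\varepsilon}\Big(d+\Psi\log\frac1\delta\Big)+C\kappa J\Big(d+\Psi\log\frac J\delta\Big)
$$
queries. If $N\ge2d$, one may take $A=0$.

**Theorem 2 (Lower bound).** Let $N\ge d$, $\ 0<\delta\le1/16$ and $0<\varepsilon\le c\min\{\Delta,\sigma^2/\mu\}$. Suppose that an $N$-direction method with $T$ queries is either

- (a) $(\varepsilon,\delta)$-correct under Assumption 3, or
- (b) oblivious and $(\varepsilon,\delta)$-correct under Assumption 4.

Then
$$
T\ge c\,\frac{\sigma^2}{\mu\varepsilon}\Big(d+\Psi\log\frac1\delta\Big).
$$

**Theorem 3 (Linear methods).** Let $N\ge d$, $\ 0<\varepsilon\le\Delta/4$ and $0<\delta<1/(4N)$. Every linear $N$-direction method that is $(\varepsilon,\delta)$-correct under Assumption 4 has
$$
T\ge\frac{\sigma^2}{32\mu\varepsilon}\cdot\frac{d^2}{N}\log\frac1{4N\delta}.
$$

The first two theorems determine the query complexity.

**Corollary 4 (Minimax complexity).** There is $\varepsilon_*>0$, depending only on $L,\mu,\sigma,\Delta$, with the following property. For all $\varepsilon\le\varepsilon_*$, $N\ge d$ and $\delta\le1/16$, the least number of queries of an $N$-direction method that is $(\varepsilon,\delta)$-correct under Assumption 3 is
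$$
\Theta\Big(\frac{\sigma^2}{\mu\varepsilon}\big(d+\Psi_{d,N}\log(1/\delta)\big)\Big),
$$
with universal constants. The same holds for oblivious methods under Assumption 4.

*Proof.* Algorithm 1 is oblivious. The second term in Theorem 1 is at most the first once $\kappa J\log(eJ)\le\sigma^2/(\mu\varepsilon)$, which holds for all small $\varepsilon$. Now apply Theorem 2. ∎

**Remark (Interpretation).** Put $\ell=\log(1/\delta)$. For $1\le\ell\le d$, a surplus of $k=\lceil\ell\log(ed/\ell)\rceil$ directions gives $\Psi\ell\le d$, so confidence costs only a constant factor. For large $\ell$, a surplus of this order is also necessary. It equals the number of measurements needed for stable recovery of an $\ell$-sparse vector, as if a failure probability $e^{-\ell}$ allowed $\ell$ directions to be corrupted. At $\delta=e^{-d}$, Algorithm 1 makes $O(d\sigma^2/(\mu\varepsilon))$ queries with $2d$ directions. By Theorem 3, a linear method needs $\Omega(d^2)$ directions to do the same.

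## 4 Convergence Analysis of Capped Zeroth-Order SGD

We construct the frame, bound the error of one epoch, and sum over epochs. The two lemmas are proved in Appendix B.

### 4.1 Frames with Small Coefficients

**Lemma 1.** For every $N\ge d$ there is a $(\rho,\omega)$-frame with
$$
n\le\min\{N,2d\},\qquad 1\le\rho\le C,\qquad n\omega^2\le C\Psi.
$$
If $N\ge2d$, one may take $A=0$.

When $k\ll d$, spreading out the coefficients can make $\|w\|_2$ large. The excess lies in the row space of $A$, which the norm $\|\cdot\|_{M^{-1}}$ discounts. This is why $\Psi$ multiplies only the confidence term.

### 4.2 One-Epoch Bound

**Lemma 2.** Let Assumption 3 hold. Run the inner loop of Algorithm 1 for $T$ steps from a fixed centre within distance $R$ of $x^*$, with $\tau=\omega R$, $\ \beta\le1/(36L)$ and $\alpha\le\tau$. With probability at least $1-\delta$, the average $\bar x$ of the iterates satisfies
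$$
f(\bar x)-f^*\le\frac{R^2\Gamma(\delta)}{\beta T}+18\beta\sigma^2+3nL\alpha\tau.
$$

### 4.3 Induction Proof of Theorem 1

Take the frame of Lemma 1.

*Correctness.* With $\varepsilon_0=2^J\varepsilon$, we have $f(\bar x_0)-f^*\le\varepsilon_0$. Suppose that $f(\bar x_{j-1})-f^*\le2\varepsilon_j$. Strong convexity gives $\|\bar x_{j-1}-x^*\|\le R$. The parameters of epoch $j$ make each of the three terms in Lemma 2 at most $\varepsilon_j/3$. Hence $f(\bar x_j)-f^*\le\varepsilon_j$ with conditional probability at least $1-\delta_j$. Since $\sum_j\delta_j<\delta$, the output is $\varepsilon$-optimal with probability at least $1-\delta$.

*Query count.* Lemma 1 gives
$$
T_j\le C\Big(d+\Psi\log\frac{J-j+1}{\delta}\Big)\Big(\kappa+2^{j-J}\frac{\sigma^2}{\mu\varepsilon}\Big).
$$
Sum over $j$, using $\sum_{i\ge0}2^{-i}\log(i+1)<\infty$. ∎

## 5 Lower Bounds

### 5.1 Reduction to Mean Estimation

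We may take $\bar x_0=0$. We may also take all $u_i$ to be unit vectors, because lengths can be absorbed into $\alpha$ and a zero direction gives no information. Consider
$$
f(x;\xi)=\frac\mu2\|x\|^2-\xi^\top x,\qquad \theta=\mathbb E\xi.
$$
The gradient noise is $\theta-\xi$, and $f(x)-f^*=\|\mu x-\theta\|^2/(2\mu)$. A query returns $\mu u_i^\top x-u_i^\top\xi$, which is equivalent to observing $u_i^\top\xi$. Put
$$
\hat\theta=\mu\hat x,\qquad r=\sqrt{2\mu\varepsilon}.
$$
The method succeeds exactly when $\|\hat\theta-\theta\|\le r$.

Let $P,P'$ be admissible laws of $\xi$ whose means are $3r$ apart, and let $P_i,P_i'$ be the corresponding laws of $u_i^\top\xi$. Let $Tp_i$ be the expected number of queries along $u_i$ under $P$. The two success events are disjoint. The chain rule and the Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Lemma 15.1 and Theorem 14.2) therefore show that a correct method satisfies
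$$
T\sum_ip_i\,\mathrm{KL}(P_i\|P_i')\ge\log\frac1{4\delta}. \tag{5.1}
$$

### 5.2 Hiding a Shift from a Dictionary

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and use the same notation for random variables. The following lemma is the main step.

**Lemma 3 (Hidden shift).** Let $u_1,\dots,u_N\in\mathbb R^d$ be unit vectors, with $N\ge d$, and let $p$ be a probability vector. There is a random vector $b$ with $\|\mathbb Eb\|=1$ and $\|b\|\le3$ such that
$$
\sum_ip_i\,H^2\big(g,\ g+\sqrt d\,u_i^\top b\big)\le\frac C\Psi,
$$
where $g\sim\mathcal N(0,1)$ is independent of $b$.

In the construction, the vector $(u_i^\top b)_i$ is the sum of a sparse vector and a small remainder. The sparse part affects few directions. The remainder has mean zero, so its contribution is controlled by its fourth moment.

The dimension term is of the kind proved by Duchi et al. (2015). We need the following form.

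**Lemma 4.** If $\varepsilon\le\Delta/256$ and $\delta<1/4$, every method that is $(\varepsilon,\delta)$-correct under Assumption 4 has $T\ge d\sigma^2/(1024\mu\varepsilon)$.

Both lemmas are proved in Appendix C.

### 5.3 Proof of Theorem 2

Lemma 4 gives the term $d$, so it remains to obtain the term $\Psi\log(1/\delta)$.

*A family of mixtures.* Given $p$, take $b$ from Lemma 3 and write $h_i$ for the $i$-th squared Hellinger distance. Let $Q^t$ be the law of $\gamma+\chi b$, where $\gamma\sim\mathcal N(0,I/d)$, $\ \chi\sim\mathrm{Bernoulli}(t)$ and $b$ are independent. Let $\varphi_0,\varphi_1$ be the densities of the projections of $Q^0,Q^1$ on $u_i$. Bounding KL by $\chi^2$ gives
$$
\mathrm{KL}(Q_i^t\|Q_i^{1/2})\le\Big(t-\frac12\Big)^2\int\frac{2(\varphi_1-\varphi_0)^2}{\varphi_0+\varphi_1}\le(2t-1)^2h_i. \tag{5.2}
$$

*Case (a).* Put $q=360r^2/\sigma^2$, which is at most one by the assumption on $\varepsilon$. Under $P$, let $\xi=0$ with probability $1-q$, and otherwise let $\xi=(6r/q)\eta$ with $\eta\sim Q^0=\mathcal N(0,I/d)$.

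This law does not involve $b$. We can therefore define $p$ from the behaviour of the method under $P$, and then choose $b$. Define $P'$ in the same way with $\eta\sim Q^{1/2}$.

The two means have norms $0$ and $3r$, so the initial gaps are at most $9\varepsilon\le\Delta$. Both second moments are at most $10q(6r/q)^2=\sigma^2$. By convexity and (5.2), $\mathrm{KL}(P_i\|P_i')\le qh_i$.

*Case (b).* Here $p$ does not depend on the instance, so we may choose $b$ first. Put $t=\frac12+18r/\sigma\le1$. Let $\xi=\frac\sigma6(\eta-\frac12\mathbb Eb)$, with $\eta\sim Q^t$ under $P$ and $\eta\sim Q^{1/2}$ under $P'$. The means have norms $3r$ and $0$.

Under both laws, $\|\xi-\mathbb E\xi\|^2\le\frac{\sigma^2}{36}(2\|\gamma\|^2+32)$. Also $\mathbb Ee^{y\|\gamma\|^2}=(1-2y/d)^{-d/2}\le e^{2y}$ for $0\le y\le1/4$. Hence Assumption 4 holds. By (5.2), $\mathrm{KL}(P_i\|P_i')\le(36r/\sigma)^2h_i$.

*Conclusion.* In both cases, (5.1) and Lemma 3 give
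$$
\frac{CT\mu\varepsilon}{\sigma^2\Psi}\ge\log\frac1{4\delta}\ge\frac12\log\frac1\delta.\qquad ∎
$$

### 5.4 Proof of Theorem 3

On the instances of Section 5.1, induction on $t$ shows that a linear method has
$$
\hat\theta=\sum_tc_t\,u_{i_t}^\top\xi_t,
$$
where the vectors $c_t$ depend only on its internal randomness. Put $W=\sum_tc_tu_{i_t}^\top$.

*The trace of $W$ is large.* On the noiseless instance $\xi\equiv2re_j$, the initial gap is $4\varepsilon$, and the method fails whenever $W_{jj}<1/2$. Thus $\operatorname{tr}W\ge d/2$ with probability at least $1-d\delta\ge1/2$. On this event, Cauchy–Schwarz gives $\sum_t(c_t^\top u_{i_t})^2\ge d^2/(4T)$. Hence there is a fixed index $i$ such that, with probability at least $1/(2N)$,
$$
\sum_{t:\,i_t=i}(c_t^\top u_i)^2\ge\frac{d^2}{4NT}. \tag{5.3}
$$

*Noise along one direction.* Take $\xi=\frac\sigma2g\,u_i$ with $g\sim\mathcal N(0,1)$. Then $\theta=0$ and Assumption 4 holds. Given the internal randomness, $u_i^\top\hat\theta$ is a centred Gaussian. On the event (5.3), its variance is at least $\sigma^2d^2/(16NT)$.

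The inequality $(y+z)^2/2\le y^2+z^2$ gives $\mathbb P(|g|>y)\ge\frac12e^{-y^2}$. Therefore
$$
\delta\ge\frac1{4N}\exp\Big(-\frac{16NTr^2}{\sigma^2d^2}\Big).
$$
Substituting $r^2=2\mu\varepsilon$ proves the theorem. ∎

## 6 Conclusion

A basis suffices for the optimal rate at fixed confidence, but the coefficient of $\log(1/\delta)$ depends on the redundancy of the dictionary. We determined that coefficient up to constants for every dictionary size. It falls from $d$ to $1$ as the size grows from $d$ to $2d$, while linear methods gain at most a constant factor over this range.

Our dictionary comes from a probabilistic construction, and Algorithm 1 needs $\sigma$, $\Delta$ and $\delta$ as inputs. Under sub-Gaussian noise, we have bounded the confidence term from below only for oblivious methods. An adaptive method might do better there by learning the noise covariance.

## Appendix A. Useful Lemmas

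**Lemma 5 (Restricted isometry; Foucart and Rauhut, 2013, Theorem 9.2).** There is a universal $c_0>0$ with the following property. If $1\le s\le n$ and $s\log(en/s)\le c_0k$, then some $A\in\{\pm k^{-1/2}\}^{k\times n}$ satisfies $\frac12\|v\|\le\|Av\|\le\frac32\|v\|$ for all $s$-sparse $v$.

**Lemma 6 (Restricted invertibility; Spielman and Srivastava, 2012, Theorem 2 with $\epsilon=1/2$).** If $P$ is an orthogonal projection of rank $q$ on $\mathbb R^n$, there is a set $S$ with $|S|\ge\lfloor q/4\rfloor$ such that $\|Py\|^2\ge\frac q{4n}\|y\|^2$ for all $y$ supported on $S$.

**Lemma 7 (Set packing; Foucart and Rauhut, 2013, Lemma 10.12).** For integers $1\le s<n$, an $n$-element set has at least $(n/(4s))^{s/2}$ subsets of size $s$ whose pairwise intersections have size less than $s/2$.

**Lemma 8 (Gaussian mixtures).** Let $g\sim\mathcal N(0,1)$ be independent of the bounded real random variables $(m,m')$. Then:

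1. $H^2(g+m,g+m')\le\min\{2\mathbb P(m\ne m'),\ \frac14\mathbb E(m-m')^2\}$.
2. If $\mathbb Em=0$, then $H^2(g,g+m)\le8\,\mathbb Em^4$.

*Proof.* Joint convexity of $H^2$ bounds the left side of part 1 by $2\mathbb E[1-e^{-(m-m')^2/8}]$, which gives both estimates.

For part 2, put $\bar m=m\mathbf 1\{|m|\le1\}$. Part 1 gives $H^2(g+\bar m,g+m)\le2\mathbb Em^4$. Since $\mathbb Em=0$, we have $|\mathbb E\bar m|\le\min\{1,\mathbb Em^4\}$. Let $\bar m'$ be an independent copy of $\bar m$. Using $H^2\le\chi^2$ and $e^y\le1+y+y^2$ on $[-1,1]$,
$$
H^2(g,g+\bar m)\le\mathbb Ee^{\bar m\bar m'}-1\le(\mathbb E\bar m)^2+(\mathbb E\bar m^2)^2\le2\mathbb Em^4.
$$
The triangle inequality for $H$ finishes the proof. ∎

## Appendix B. Proofs of Section 4

### B.1 Proof of Lemma 1

We may assume $k\le d$. If $k=0$, take $U=I$, $A=0$ and $\rho=\omega=1$.

Otherwise put $n=d+k$ and $s=\lfloor c_1k/\log(en/k)\rfloor$, where $c_1\le1$ is small enough that $c_1(2+\log(1/c_1))\le c_0$. Note that $\log(en/k)\le2\log(ed/k)$. If $s=0$, then $\Psi\ge c_1d/2$, and the coordinate frame again suffices.

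Suppose that $s\ge1$. Since $y\log(en/y)$ increases on $(0,n]$, the choice of $c_1$ gives $s\log(en/s)\le c_0k$. Take $A$ from Lemma 5, and let $U$ have $d$ orthonormal columns in $\ker A$.

*A norm inequality.* We use the block decomposition of Candès et al. (2006). Split $v\in\mathbb R^n$ into blocks $v^0,v^1,\dots$ of $s$ entries, in order of decreasing magnitude. Then $\sum_{j\ge1}\|v^j\|\le\|v\|_1/\sqrt s$ and
$$
\|v^0\|\le2\|Av^0\|\le2\|Av\|+3\sum_{j\ge1}\|v^j\|.
$$
Hence $\|v\|\le2\|Av\|+4\|v\|_1/\sqrt s$.

*Duality.* The right side is the support function of the compact convex set
$$
\{A^\top y+w:\ \|y\|\le2,\ \|w\|_\infty\le4/\sqrt s\},
$$
so this set contains the Euclidean unit ball. For each $x$ we can therefore write $Ux=A^\top y+w$, with $\|y\|\le2\|x\|$ and $\|w\|_\infty\le4\|x\|/\sqrt s$.

Since $AU=0$, we have $U^\top w=x$. For every $v$,
$$
v^\top w\le\|v\|\|x\|+2\|Av\|\|x\|\le\sqrt5\,\|v\|_M\|x\|,
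$$
so $\|w\|_{M^{-1}}\le\sqrt5\|x\|$. Thus (2.1) holds with $\rho=\sqrt5$ and $\omega=4/\sqrt s$. Finally, $s\ge\max\{1,\ c_1k/(4\log(ed/k))\}$ gives $n\omega^2\le C\Psi$.

When $k=d$, we have $\|w\|^2\le n\omega^2\|x\|^2\le C\|x\|^2$. We may then replace $A$ by $0$ and $\rho$ by a larger constant. ∎

### B.2 Proof of Lemma 2

Let $z$ be the centre. By (2.1), $x^*=z+U^\top w^*$ for some $w^*$ with $\|w^*\|_\infty\le\tau$ and $\|w^*\|_{M^{-1}}\le\rho R$. Put $v_t=w_t-w^*$, so that
$$
\|v_t\|_\infty\le2\tau,\qquad U^\top v_t=x_t-x^*.
$$
Let $\mathbb E_t$ denote expectation given the history before $i_t$ is drawn.

*Pathwise inequality.* The projection is nonexpansive and $M_{ii}\le2$. Hence
$$
\|v_{t+1}\|_{M^{-1}}^2\le\|v_t\|_{M^{-1}}^2-2X_t,\qquad X_t:=h_tv_{t,i_t}-h_t^2.
$$
Summing gives $\sum_{t<T}X_t\le\rho^2R^2/2$.

*Clipping.* We have $|X_t|\le3\tau|h_t|\le3\tau^2$ and $|y-\operatorname{clip}_\tau(y)|\le y^2/(4\tau)$. Therefore
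$$
X_t\ge\beta Y_tv_{t,i_t}-\tfrac32\beta^2Y_t^2,\qquad \frac{X_t^2}{3\tau^2}\le3\beta^2Y_t^2. \tag{B.1}
$$

*Concentration.* Put $\lambda=1/(3\tau^2)$. Since $|\lambda X_t|\le1$,
$$
\mathbb E_te^{-\lambda X_t}\le\exp\big(-\lambda\mathbb E_tX_t+\lambda^2\mathbb E_tX_t^2\big).
$$
Apply Markov's inequality to the resulting supermartingale. With probability at least $1-\delta$,
$$
\sum_{t<T}\big(\mathbb E_tX_t-\lambda\mathbb E_tX_t^2\big)\le\sum_{t<T}X_t+3\tau^2\log\frac1\delta\le\frac{R^2\Gamma(\delta)}{2n}.
$$
By (B.1), this implies
$$
\sum_{t<T}\Big(\beta\,\mathbb E_t[Y_tv_{t,i_t}]-\tfrac92\beta^2\,\mathbb E_tY_t^2\Big)\le\frac{R^2\Gamma(\delta)}{2n}. \tag{B.2}
$$

*Conditional moments.* Put $\Delta_t=f(x_t)-f^*$. By (2.2) and convexity,
$$
\mathbb E_t[Y_tv_{t,i_t}]\ge\frac1n\nabla f(x_t)^\top U^\top v_t-L\alpha\tau\ge\frac{\Delta_t}n-L\alpha\tau.
$$
By (2.2), $U^\top U=I$ and $\|\nabla f(x_t)\|^2\le2L\Delta_t$,
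$$
\mathbb E_tY_t^2\le\frac2n(2L\Delta_t+\sigma^2)+\frac{L^2\alpha^2}2.
$$
Insert these bounds into (B.2) and multiply by $n/(\beta T)$:
$$
\frac{1-18\beta L}{T}\sum_{t<T}\Delta_t\le\frac{R^2\Gamma(\delta)}{2\beta T}+9\beta\sigma^2+nL\alpha\tau+\tfrac94n\beta L^2\alpha^2.
$$
The lemma follows from $\beta L\le1/36$, $\ \alpha\le\tau$ and Jensen's inequality. ∎

## Appendix C. Proofs of Section 5

### C.1 Proof of Lemma 3

*Reductions.* If $k=0$, add a direction of weight zero; this leaves $\Psi$ unchanged. If $d/k$ is bounded by a universal constant, so is $\Psi$, and any fixed unit vector $b$ works because $H^2\le2$. We therefore assume that $k\ge1$ and that $d/k$ exceeds a sufficiently large universal constant.

We may also assume that any $d$ of the $u_i$ are linearly independent. This can be arranged by moving each unit vector by at most $1/d$. By Lemma 8 and $\|b\|\le3$, each Hellinger distance then changes by at most $3/(2\sqrt d)$, which is harmless because $\Psi\le d$.

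Order the directions so that $p_1\le\dots\le p_N$, and put $n=\lceil N/2\rceil$. Then $n\ge d/2$, and $p_i\le2/d$ for $i\le n$. We construct $b$ in
$$
X=\{u_{n+1},\dots,u_N\}^\perp,\qquad \dim X=n-k,
$$
so that the directions $i>n$ contribute nothing.

In this proof, $U:X\to\mathbb R^n$ is the map $a\mapsto(u_i^\top a)_{i\le n}$, and $G=UU^\top$. The range of $U$ has codimension $k$, and $G_{ii}\le1$. By general position, the principal minors of $G$ are positive up to order $n-k$ and zero beyond it.

Set
$$
s=\Big\lceil\frac{64k}{\log(d/k)}\Big\rceil,\qquad \lambda=(s/d)^{2/3}.
$$
Since $d/k$ is large,
$$
s\le k,\qquad \frac sd\le\frac C\Psi,\qquad \lambda\le\frac12,\qquad \frac{\lambda n}s\ge\frac12\Big(\frac dk\Big)^{1/3},\qquad \lambda n>k. \tag{C.1}
$$

*Step 1: balancing.* For $D=\operatorname{diag}(e^{y_1},\dots,e^{y_n})$, expand
$$
\det(G+D)=\sum_{|I|\ge k}\det(G_{I^c})\,e^{\sum_{i\in I}y_i}.
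$$
All the coefficients are positive. The indicator vectors of the sets $I$ have convex hull $\{x\in[0,1]^n:\sum_ix_i\ge k\}$. By (C.1), its interior contains $(\lambda,\dots,\lambda)$. Hence $\log\det(G+D)-\lambda\sum_iy_i$ tends to infinity as $\|y\|\to\infty$, and it has a minimizer.

At that minimizer, $K=(G+D)^{-1}$ satisfies $D_{ii}K_{ii}=\lambda$ for all $i$. Since $K_{ii}\ge1/(1+D_{ii})$, we get $D_{ii}\le2\lambda$. The matrix $B=D^{1/2}KD^{1/2}$ satisfies $0\preceq B\preceq I$, and so
$$
B_{ii}=\lambda,\qquad |B_{ij}|\le\lambda,\qquad \sum_jB_{ij}^2\le\lambda. \tag{C.2}
$$

*Step 2: a well-conditioned set of coordinates.* Include each index in $S_0$ independently with probability $\lambda$. Let $B_{S_0}$ be the corresponding principal submatrix, and put
$$
\Xi=\sum_{i\le n}\Big(\sum_{j\in S_0}B_{ij}^2\Big)^2.
$$
Separating diagonal from off-diagonal terms, (C.2) gives $\mathbb E\|B_{S_0}\|_F^2\le2n\lambda^3$ and $\mathbb E\Xi\le2n\lambda^4$. Since $\lambda n$ is large, the Chebyshev and Markov inequalities yield a set $S_0$ with
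$$
|S_0|\ge\lambda n/2,\qquad \|B_{S_0}\|_F^2\le8n\lambda^3,\qquad \Xi\le8n\lambda^4.
$$
The eigenvalues of $B_{S_0}/\lambda$ have mean one and mean square at most $16$. By the Paley–Zygmund inequality, at least $|S_0|/64$ of them are at least $1/2$. Apply Lemma 6 to the projection onto the corresponding eigenvectors. It gives $S\subseteq S_0$ with
$$
|S|\ge\frac{\lambda n}{1024},\qquad y^\top By\ge\frac\lambda{512}\|y\|^2\quad\text{for all $y$ supported on }S. \tag{C.3}
$$

*Step 3: many separated sparse vectors.* By (C.1) and (C.3), $|S|/(4s)\ge(d/k)^{1/4}$. Lemma 7 therefore gives at least $(d/k)^{s/8}\ge e^{8k}$ subsets of $S$ of size $s$, with pairwise intersections smaller than $s/2$.

Apply one uniformly random permutation of $S$ to these sets, and attach independent random signs to their elements. Each resulting vector $y\in\{0,\pm1\}^n$ satisfies
$$
\mathbb E\,y^\top By=s\lambda,\qquad \mathbb E\|By\|_4^4\le\frac{3s}{|S|}\,\Xi\le Cs\lambda^3.
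$$
The second bound uses the fourth moment of a Rademacher sum and the fact that any two indices lie in the support with probability at most $s/|S|$.

By Markov's inequality, in some realization at least half of the vectors satisfy both $y^\top By\le4s\lambda$ and $\|By\|_4^4\le Cs\lambda^3$. Let $\mathcal Z$ consist of the corresponding vectors $z=D^{1/2}y/\sqrt{s\lambda}$. Then $|\mathcal Z|\ge e^{8k}/2>201^k$, and each $z$ is $s$-sparse.

We have $\|z\|_K^2=y^\top By/(s\lambda)$ and $DKz=D^{1/2}By/\sqrt{s\lambda}$. Distinct sign vectors satisfy $\|y-y'\|^2\ge s$. Using (C.3), $D_{ii}\le2\lambda$ and $\lambda^3=s^2/d^2$, we obtain, for distinct $z,z'\in\mathcal Z$,
$$
\|z\|_K\le2,\qquad \|z-z'\|_K\ge\frac1{24},\qquad \|DKz\|_4^4\le\frac{Cs}{d^2}. \tag{C.4}
$$

*Step 4: pigeonhole in the quotient.* Let $\pi$ be the quotient map onto the $k$-dimensional space $\mathbb R^n/\operatorname{range}U$, and put $\mathcal C=\operatorname{conv}(\pm\pi\mathcal Z)$. The sets $\pi z+\frac1{200}\mathcal C$ lie in $\frac{201}{200}\mathcal C$. Comparing volumes in the span of $\mathcal C$ shows that two of them intersect. Thus $\pi(z-z')\in\frac1{100}\mathcal C$ for some distinct $z,z'\in\mathcal Z$.

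It follows that there is a random element $z''$ of $\pm\mathcal Z$ such that
$$
Z=z-z'-\frac{z''}{100}\qquad\text{satisfies}\qquad \mathbb EZ=Ua\ \text{ for some }a\in X.
$$
The vector $Z$ has at most $3s$ nonzero entries. By (C.4),
$$
\|Ua\|_K\ge\frac1{24}-\frac2{100}\ge\frac1{50},\qquad \|Z-\mathbb EZ\|_K\le\frac4{100}.
$$

*Step 5: the random shift.* Since $K=(UU^\top+D)^{-1}$, the operator $K^{1/2}U$ has norm at most one. Hence $\|a\|\ge1/50$, and $\|U^\top Kw\|\le\|w\|_K$ for all $w$. Define
$$
b=\frac{a+U^\top K(Z-\mathbb EZ)}{\|a\|}\in X.
$$
Then $\|\mathbb Eb\|=1$ and $\|b\|\le3$. Using $UU^\top K=I-DK$,
$$
\sqrt d\,Ub=\frac{\sqrt d}{\|a\|}Z+m,\qquad m:=-\frac{\sqrt d}{\|a\|}DK(Z-\mathbb EZ).
$$
Here $\mathbb Em=0$, and (C.4) gives $\|m\|_4^4\le Cs$.

For $i\le n$, apply the triangle inequality through $g+m_i$ and both parts of Lemma 8:
$$
H^2\big(g,\ g+\sqrt d\,u_i^\top b\big)\le16\,\mathbb Em_i^4+4\,\mathbb P(Z_i\ne0).
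$$
The right sides sum to at most $Cs$. Since $p_i\le2/d$, the weighted sum is at most $Cs/d\le C/\Psi$. ∎

### C.2 Proof of Lemma 4

Let $\xi\sim\mathcal N(\theta,\frac{\sigma^2}{4d}I)$, which satisfies Assumption 4. Give $\theta$ the prior $\mathcal N(0,v^2I)$ with $v^2=64r^2/d$. Suppose that $T<d\sigma^2/(1024\mu\varepsilon)$, or equivalently $8T/\sigma^2<v^{-2}$.

Given the transcript, $\theta$ is Gaussian with precision matrix
$$
v^{-2}I+\frac{4d}{\sigma^2}\sum_tu_{i_t}u_{i_t}^\top.
$$
The second term has trace $4dT/\sigma^2$, so at least $d/2$ of its eigenvalues are at most $8T/\sigma^2$. The posterior variance is therefore at least $v^2/2$ along $q\ge d/2$ eigenvectors. Anderson's inequality and a Chernoff bound give
$$
\mathbb P\big(\|\hat\theta-\theta\|\le r\ \big|\ \text{transcript}\big)\le\mathbb P(\chi_q^2\le q/16)\le\big(e^{15/16}/16\big)^{q/2}<\tfrac12.
$$
Markov's inequality gives $\mathbb P(\|\theta\|^2>256r^2)\le1/4$. Hence the method fails with probability at least $1/4$ for some $\theta$ with $\|\theta\|^2\le256r^2$. That instance has initial gap at most $256\varepsilon\le\Delta$, which contradicts correctness. ∎
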